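\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}

\title{The Number of Linear Interdependencies Needed to Model Concave Input Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider network flows with linear interdependencies, each of which bounds the flow on one arc by a linear function of the flow on another. A concave bound with $k$ linear pieces can be modeled by $k$ interdependencies, and we ask how many are needed when ordinary arcs may be added freely. We show that every nondecreasing concave Lipschitz bound can be modeled to within $\epsilon$ by $(\log 1/\epsilon)^{1+o(1)}$ interdependencies. If its corners are integer points of $[0,N]^2$, then $(\log N)^{1+o(1)}$ interdependencies model it exactly. Both bounds are optimal up to the $o(1)$ terms, and both improve exponentially on using one interdependence per piece. When the size of the data is unrestricted the savings are smaller: slopes in $\{0,\dots,k\}$ require $\Theta(\sqrt{k})$ interdependencies in the worst case, and $k$ generic slopes require exactly $k$. The lower bounds hold for networks of any size.
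\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure systems supply one another. A pumping station moves water only while it receives electrical power, so a shortfall in one network can reduce the capacities of a second. Network flow models describe this \textit{input dependence} by side constraints that tie a \textit{child} component to a \textit{parent} component. Lee et al.~2007 \cite{lee} used an all-or-nothing rule, which leads to a mixed integer program. Kaul and Rumpf~2021 \cite{kr} introduced the \textit{linear input dependence model} (LIDM), in which the flow on a child arc is bounded by a linear function of the flow on a parent arc. They gave a network simplex algorithm for it that takes $O(m+n+p^3)$ operations per iteration on $m$ nodes, $n$ arcs and $p$ interdependencies. They also observed that diminishing returns, in the form of a piecewise linear concave bound, can be modeled by arranging parents and children in series.

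In this model ordinary arcs are cheap and interdependencies are expensive, yet the series construction spends one interdependence on every piece of the curve. General encodings of linear programs as constrained flow problems, such as those of Itai~1978 \cite{itai} and Ding et al.~2022 \cite{dkz}, likewise use a number of side constraints that grows with the program being encoded.

One could first try to shorten the linear program. Ben-Tal and Nemirovski~2001 \cite{bn} used the symmetry of the disk to approximate it within $\epsilon$ by $O(\log 1/\epsilon)$ inequalities in extra variables. For general curves this is impossible. Fiorini et al.~2012 \cite{frt} found $k$-gons with corners in an $O(k)\times O(k^2)$ grid whose extended formulations all have $\Omega(\sqrt{k/\log k})$ inequalities. On the positive side, Shitov \cite{shitov} showed that $O(k^{2/3})$ inequalities suffice for every $k$-gon, and Kwan et al.~2022 \cite{ksz} obtained $O(\sqrt{k})$ for $k$-gons inscribed in a circle.

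Two further results are close in spirit. Carstensen~1983 \cite{carstensen} constructed parametric minimum cut problems with exponentially many breakpoints, so that certain special curves arise from very small networks. Vielma and Nemhauser~2011 \cite{vn} modeled arbitrary piecewise linear functions with logarithmically many binary variables and extra constraints, but those constraints may involve many variables, whereas an interdependence involves only two.

\paragraph{Motivation and contributions}

We ask how many interdependencies a concave input dependence requires when ordinary arcs are free. To our knowledge this question has not been studied. Table \ref{table:results} summarizes the answers.

\begin{table}[h]
\centering
\small
\begin{tabular}{l c c c}
\hline
\textbf{Class of curves} & \textbf{Series} & \textbf{Upper bound} & \textbf{Lower bound} \\
\hline
Slopes at most $1$ on $[0,1]$, error $\epsilon$ & $\Theta(\epsilon^{-1/2})$ & $O(\log\frac1\epsilon\,(\log\log\frac1\epsilon)^8)$ & $\Omega(\log\frac1\epsilon)$ \\
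Integer corners in $[0,N]^2$, exact & $\Theta(N^{2/3})$ & $O(\log N\,(\log\log N)^8)$ & $\Omega(\log N)$ \\
Slopes in $\{0,\dots,k\}$, exact & $k+1$ & $2\sqrt{k}+1$ & $\sqrt{k}/6-1$ \\
Any $k$ pieces, exact & $k$ & $k$ & $k$ \\
\hline
\end{tabular}
\caption{Worst-case number of interdependencies for a nondecreasing concave curve.}
\label{table:results}
\end{table}

Our main contribution is the construction behind the first two rows (Theorems \ref{thm:main} and \ref{thm:lattice}). It needs no symmetry or smoothness. By \cite{frt} a linear program for such a curve must in general be polynomially large, and our result shows that all but a nearly logarithmic part of it can be taken to be a plain flow network. The network stores the curve, while the interdependencies perform the arithmetic of a binary search through it.

\paragraph{Structure of this paper}

Section \ref{sec:formulation} states the question precisely. Section \ref{sec:approx} gives the main construction, and Section \ref{sec:exact} treats exact models. Section \ref{sec:lower} studies the structure of an arbitrary instance with few interdependencies and derives the lower bounds. Section \ref{sec:conclusion} lists some remaining questions.

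\section{Model Formulation and Motivation}
\label{sec:formulation}

In this section we define what it means to model a curve and record a tool used in all of our constructions. Logarithms are to base $2$.

Following \cite{kr}, an \textit{instance} of the LIDM is a network $(V,E)$ with supplies $b_i$ summing to zero, capacities $u_{ij}\in[0,\infty]$, and a set $I$ of disjoint ordered pairs of arcs called \textit{interdependencies}. A flow is \textit{feasible} if
\begin{alignat*}{2}
& \sum_{j: ij\in E} x_{ij}-\sum_{j: ji\in E}x_{ji}=b_i &\qquad& \forall i\in V\\
& 0\le x_{ij}\le u_{ij} && \forall ij\in E\\
& x_{kl}\le \alpha_{ij}^{kl}x_{ij}+\beta_{ij}^{kl} && \forall (ij,kl)\in I
\end{alignat*}
where $\alpha_{ij}^{kl}$ and $\beta_{ij}^{kl}$ are real constants. Costs play no role here. We allow parallel arcs and disconnected networks, since these can be removed by subdividing arcs and adding arcs of capacity zero.

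A \textit{curve} is a nondecreasing concave Lipschitz function $f:[0,U]\to[0,\infty)$ with $U>0$. If $f$ is piecewise linear, its \textit{corners} are the endpoints of the pieces of its graph. Let
\[
H(f):=\{(x,z) : 0\le x\le U,\ 0\le z\le f(x)\}.
\]
An instance \textit{models $f$ within $\epsilon$} if it has two distinct arcs, the \textit{input} and the \textit{output}, such that the set $P$ of pairs $(x,z)$ carried on them by feasible flows satisfies $H(f)\subseteq P\subseteq H(f+\epsilon)$. It \textit{models $f$ exactly} if $P=H(f)$.

Such an instance can be attached to any host network by two further interdependencies, one bounding the input by a parent arc of the host and one bounding a child arc of the host by the output. The series construction of \cite{kr} takes the following form.

\begin{observation}
\label{obs:series}
A piecewise linear curve with $k$ pieces is modeled exactly by an instance with $k$ interdependencies.
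\end{observation}

Indeed, take two directed cycles carrying flows $x\le U$ and $z$, and for each piece link a new arc of the first cycle to a new arc of the second. More generally we may work with linear inequalities and pay once per coefficient, as in the reductions of \cite{itai,dkz}.

\begin{lemma}
\label{lemma:system}
Suppose that we add to an instance some nonnegative variables, and some linear inequalities in these variables and the arc flows with $c$ nonzero coefficients in total. Then the resulting solution set is a coordinate projection of the feasible set of an instance with $c$ additional interdependencies. The number of additional arcs is linear in $c$ and the number of new variables.
\end{lemma}

\begin{proof}
Represent each new variable by a new uncapacitated cycle. Subdividing an arc yields as many fresh copies of its flow as we need. Write an inequality as
\[
a_0+\sum_i a_iv_i\le a'_0+\sum_j a'_jv'_j
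\]
with $a_0,a'_0\ge0$ and all other coefficients positive. Create a node $s$ with supply $a_0$, a node $t$ with demand $a_0$, and an arc $st$ of capacity $a'_0$. For each $j$ add an arc $st$ whose flow is bounded by $a'_j$ times a fresh copy of $v'_j$. For each $i$ add an arc $ts$, and bound a fresh copy of $v_i$ by $1/a_i$ times its flow. The total flow from $s$ to $t$ can then be any number in $[0,a'_0+\sum a'_jv'_j]$, and the total flow back can be any number that is at least $\sum a_iv_i$. These can differ by $a_0$ exactly when the inequality holds.
\end{proof}

\section{Approximate Models}
\label{sec:approx}

In this section we prove our main result. Fix a curve $f$ on $[0,U]$ with slopes at most $\Lambda>0$, and an integer $L\ge2$. We will model $f$ within $2^{-L}\Lambda U$. For $\lambda$ in $J_0:=[0,\Lambda]$ let
\[
\varphi(\lambda):=\max_{0\le x\le U}\,(f(x)-\lambda x).
\]
This function is convex with slopes in $[-U,0]$, and $f(x)=\min_{\lambda\in J_0}(\lambda x+\varphi(\lambda))$. Thus $z\le f(x)$ if and only if the \textit{slack} $\lambda x+\varphi(\lambda)-z$ is nonnegative throughout $J_0$.

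The plan is to subdivide $J_0$ into a tree of intervals. The slack at an endpoint of an interval is a weighted average of the two slacks of the interval above it, minus a constant. For a given $x$ only a few of these computations matter, because elsewhere the slack is plainly large. We therefore let many intervals share the same variables and inequalities, and we store their constants as supplies in a network. An interval that matters sends its supply to the inequalities that it is using. Every other interval sends its supply to an ancestor with enough slack to absorb it. Sharing variables among distant parts of a polygon is also the idea behind \cite{shitov,ksz}.

\subsection{Subdividing the Slopes}
\label{subsec:cells}

Call an interval \textit{dyadic} if it arises from $J_0$ by repeated bisection. For dyadic $J=[\lambda_0,\lambda_1]$ define
\[
\omega(J):=|J|\,\bigl(\varphi'(\lambda_1-)-\varphi'(\lambda_0+)\bigr).
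\]
By convexity, $\omega(J)\le|J|U$, the values of $\omega$ on the two halves of $J$ sum to at most $\omega(J)/2$, and on $J$ the function $\varphi$ lies within $\omega(J)/4$ of its chord. These are the usual estimates for approximating a convex function by bisection \cite{rote}.

Let $R\ge4$ be a power of $2$, to be fixed in Section \ref{subsec:sharing}, and put
\[
\rho:=R^2,\qquad A:=9R,\qquad B:=3A,\qquad \delta_s:=\rho^{-s}\Lambda U,\qquad T:=\lceil L/\log\rho\rceil.
\]
The \textit{level} $s(J)$ of a dyadic interval is the largest $s\in\{0,\dots,T\}$ with $\omega(J)\le\delta_s$.

We define a tree of \textit{cells} with root $J_0$. A cell of level $T$ is a leaf. The \textit{successors} of any other cell $J$ are its maximal dyadic subintervals $K$ with $\omega(K)\le\delta_{s(J)+1}$. They cover $J$ and satisfy $|J|/\rho\le|K|<|J|$ and $s(K)>s(J)$. In particular the leaves cover $J_0$. We write $K'$ for the predecessor of $K$, and if $J$ is a proper ancestor of $K$ we put
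\[
i(J,K):=s(K')+1-s(J)\in\{1,\dots,T\}.
\]

\begin{lemma}
\label{lemma:count}
For each cell $J$ and each $i\ge1$, at most $3R^i$ proper descendants $K$ of $J$ have $i(J,K)=i$. In particular $J$ has at most $3R$ successors.
\end{lemma}

\begin{proof}
Each such $K$ is a leaf of the full binary tree whose inner vertices are the dyadic subintervals of $J$ with $\omega>\delta_{s(J)+i}$. After $j$ bisections of $J$ the values of $\omega$ sum to at most $2^{-j}\delta_{s(J)}$. The number of inner vertices is therefore at most $\sum_{j\ge0}\min\{2^j,2^{-j}R^{2i}\}=3R^i-1$.
\end{proof}

For a function $F$, let $F[J]\in\mathbb{R}^2$ be the vector of its values at the endpoints of $J$. For a cell $K\ne J_0$, let $\Theta_K$ be the matrix with $F[K]=\Theta_KF[K']$ for all affine $F$. It is nonnegative with row sums $1$, and fewer than $2\rho$ such matrices occur. Put $\mathbf{h}_K:=\Theta_K\varphi[K']-\varphi[K]$. The entries of $\mathbf{h}_K$ lie in $[0,\delta_{s(K')}/4]$, and
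\begin{align}
\label{eqn:recursion}
F[K]=\Theta_KF[K']-\mathbf{h}_K\qquad\text{whenever $F-\varphi$ is affine on $K'$.}
\end{align}

For $x\in[0,U]$ let $S_x(\lambda):=\lambda x+\varphi(\lambda)-f(x)$. This function is convex, has slopes in $[-U,U]$, and has minimum $0$ on $J_0$. A cell $J$ is \textit{near} $x$ if $\min_JS_x<A\delta_{s(J)}$. The root is always near, and so is the predecessor of a near cell. A cell $K\ne J_0$ is \textit{active} at $x$ if $K'$ is near $x$.

\begin{lemma}
\label{lemma:active}
The set of $x$ at which a given cell is active is an interval. There is an integer $q=O(R^4T\log R)$ such that at most $q$ cells are active at any $x$.
\end{lemma}

\begin{proof}
For a cell $J$, let $X$ be the set of $x$ with $S_x(\lambda)=0$ for some $\lambda\in J$. These are the points at which $f$ has a supergradient in $J$, so $X$ is an interval. Since $S_x(\lambda)$ is convex in $x$, for each $\lambda\in J$ the set $\{x:S_x(\lambda)<A\delta_{s(J)}\}$ is an interval, and it meets $X$. The union of these intervals contains $X$ and is therefore an interval. This union is the set where $J$ is near, which proves the first claim.

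Now fix $x$ and put $c:=A\rho=9R^3$. A near cell $J$ that is not a leaf has $\omega(J)>\delta_{s(J)+1}$, and hence
\begin{align}
\label{eqn:near}
\omega(J)>\delta_T\qquad\text{and}\qquad \min_JS_x<c\,\omega(J).
\end{align}
By Lemma \ref{lemma:count} it suffices to show that $O(cT\log\rho)$ dyadic intervals satisfy (\ref{eqn:near}). Let $\lambda^*$ be a zero of $S_x$. Since $\omega(J)\le|J|U$, such intervals have at most $T\log\rho$ different lengths, so at most that many contain $\lambda^*$ in their interior. By symmetry it remains to count the family $\mathcal{J}$ of those lying to the right of $\lambda^*$.

Extend $S_x$ to $[0,2\Lambda]$ with slope $U$ and put $F:=S_x+\delta_T$. On $[\lambda^*,2\Lambda]$ the function $F$ is convex and nondecreasing, with values in $[\delta_T,3\delta_0]$. For $J=[\lambda_0,\lambda_1]\in\mathcal{J}$ let $J^+:=(\lambda_1,\lambda_1+|J|)$. For almost every $\lambda\in J^+$ we have $|J|F'(\lambda)\ge\omega(J)$, and so by (\ref{eqn:near})
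\[
F(\lambda)\le F(\lambda_0)+2|J|F'(\lambda)\le(c+1)\omega(J)+2|J|F'(\lambda)\le(c+3)|J|F'(\lambda).
\]
A given $\lambda$ lies in $J^+$ for at most one $J$ of each length. Summing a geometric series gives
\[
|\mathcal{J}|=\int_{\lambda^*}^{2\Lambda}\sum_{J\in\mathcal{J}:\,\lambda\in J^+}\frac{1}{|J|}\,d\lambda
\le 2(c+3)\int_{\lambda^*}^{2\Lambda}\frac{F'(\lambda)}{F(\lambda)}\,d\lambda
\le 2(c+3)\ln(3\rho^T).\qedhere
\]
\end{proof}

The slack at one end of a near cell can be very large, while our shared variables must stay bounded. We therefore clip the slack. Fix $x$ and write $S=S_x$. For a dyadic interval $J=[\lambda_0,\lambda_1]$ and an integer $s\ge0$ with $\omega(J)\le\delta_s$, put $\gamma:=A\delta_s/|J|$ and define $S_{J,s}$ on $J$ by the first rule that applies:
\[
S_{J,s}(\lambda):=\left\{
\begin{array}{l l l}
A\delta_s & \text{if } \min_JS\ge A\delta_s & \text{(i)}\\
S(\lambda)-(S'(\lambda_0+)-\gamma)(\lambda-\lambda_0) & \text{if } S'(\lambda_0+)>\gamma & \text{(ii)}\\
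S(\lambda)-(-S'(\lambda_1-)-\gamma)(\lambda_1-\lambda) & \text{if } S'(\lambda_1-)<-\gamma & \text{(iii)}\\
S(\lambda) & \text{otherwise} & \text{(iv)}
\end{array}\right.
\]

\begin{lemma}
\label{lemma:clip}
We have $0\le S_{J,s}\le\min\{S,B\delta_s\}$ on $J$. If $K\subseteq J$ is dyadic, $|K|\ge|J|/\rho$ and $\omega(K)\le\delta_{s+1}$, then $S_{K,s+1}\le S_{J,s}$ on $K$.
\end{lemma}

\begin{proof}
Clearly $S_{J,s}\le S$, and the first claim holds in case (i). In the other cases $S_{J,s}$ has the same minimum on $J$ as $S$, and its slopes are at most $\gamma+\omega(J)/|J|$ in absolute value. Hence $0\le S_{J,s}\le(2A+1)\delta_s\le B\delta_s$.

For the second claim, if $(J,s)$ falls under (i) then so does $(K,s+1)$, and if it falls under (iv) then the first claim applies. Case (iii) mirrors case (ii), in which
\[
S(\lambda)\ge S_{J,s}(\lambda)\ge S(\lambda_0)+\gamma(\lambda-\lambda_0).
\]
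If $\lambda_0\notin K$ then $\lambda-\lambda_0\ge|K|\ge|J|/\rho$ on $K$, so the righthand side is at least $A\delta_{s+1}$ there. The same is true if $S(\lambda_0)\ge A\delta_{s+1}$. In both situations $(K,s+1)$ falls under (i) and the claim follows. Otherwise $K$ begins at $\lambda_0$ and (i) does not apply to $(K,s+1)$. Since $A\delta_{s+1}/|K|\le\gamma$, rule (ii) applies, and it subtracts at least as much from $S$ as it does for $(J,s)$.
\end{proof}

\subsection{Sharing Variables Among Cells}
\label{subsec:sharing}

In this section we build a small directed graph $\Gamma$ whose vertices will carry variables and whose edges will carry inequalities. We reserve the words ``node'' and ``arc'' for the flow network.

We use the strictly nonblocking graphs of Cantor~1971 \cite{cantor}. For every $\nu\ge2$ there is an acyclic directed graph with $\nu$ sources, $\nu$ sinks, $O(\nu\log^2\nu)$ edges and depth $O(\log\nu)$ that has the following property. Given any family of vertex-disjoint source-to-sink paths, every unused source can be joined to every unused sink by a path disjoint from the family.

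Start with this graph for $\nu=2\rho(q+1)$, and add vertices $0,1,\dots,q$, called \textit{ports}. Each edge $e$ of $\Gamma$ is labeled by a $2\times2$ matrix $\mathbf{P}_e$, as follows.
\begin{itemize}
\item The edges of Cantor's graph are labeled by the identity $\mathbf{I}$.
\item For each port and each matrix $\Theta$ that occurs as some $\Theta_K$, an edge labeled $\rho\Theta$ leads from the port to a source reserved for this pair.
\item Each of the ports $1,\dots,q$ is reached from its own sink by its own chain of stages $j=0,\dots,\lfloor\log T\rfloor$. Stage $j$ consists of two parallel edges labeled $\mathbf{I}$ and $\rho^{2^j}\mathbf{I}$.
\end{itemize}

We will give each cell $K$ a port $\chi(K)$, with port $0$ reserved for the root. A \textit{route} for $K\ne J_0$ is a path from $\chi(K')$ to $\chi(K)$ that takes the edge labeled $\rho\Theta_K$, crosses Cantor's graph once, and then follows a chain, choosing edges whose labels multiply to $\rho^{s(K)-s(K')-1}\mathbf{I}$. If its vertices are $v_0,\dots,v_a$ and its edges are $e_1,\dots,e_a$, then there are levels
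\begin{align}
\label{eqn:levels}
s(K')+1=s_1\le\dots\le s_a=s(K)\qquad\text{with}\qquad \mathbf{P}_{e_j}=\rho^{s_j-s_{j-1}}\mathbf{I}\quad\text{for } j\ge2.
\end{align}
We say that the route \textit{occupies} $v_1,\dots,v_a$.

\begin{lemma}
\label{lemma:routes}
Ports and routes can be chosen so that any two cells that are active at a common $x$ occupy disjoint sets of vertices.
\end{lemma}

\begin{proof}
Choose finitely many points $x$ that realize every possible set of active cells, and visit them in increasing order. At each point handle the cells that are active for the first time, predecessors first. Suppose that $K$ is handled at $x$. By Lemma \ref{lemma:active}, any previously handled cell that is ever active together with $K$ is active at $x$. There are at most $q-1$ handled cells active at $x$, and by induction they occupy disjoint sets. Let $\chi(K)\in\{1,\dots,q\}$ be a port that none of them occupies. Its chain and its sink are then free as well.

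The source reserved for $(\chi(K'),\Theta_K)$ is also free. Indeed, suppose that a handled cell $M$ active at $x$ occupies it. Then $\chi(M')=\chi(K')$ and $\Theta_M=\Theta_K$. Each of $M'$ and $K'$ is near $x$, so it is the root or a handled cell active at $x$. Hence $M'=K'$, and so $M=K$, a contradiction. The nonblocking property now provides the route.
\end{proof}

Every route has at most $\ell=O(\log L+\log R)$ edges, with an absolute implied constant. We may therefore fix $R=O(\log L)$ so that
\begin{align}
\label{eqn:R}
R\ge108\,\ell.
\end{align}
Then $q=O(L\log^4L)$, and $\Gamma$ has $O(L\log^8L)$ edges.

\subsection{The Network}
\label{subsec:network}

We can now describe the instance. For $1\le i\le T$, let $g(i)$ be obtained from $i$ by replacing all binary digits after the leading three by zeros. Then $3i/4\le g(i)\le i$ and $g(1)=1$, and $g$ takes $O(\log L)$ values.

The network has a single demand node, which absorbs all of the supply. A \textit{meter} is an uncapacitated arc into the demand node from a transshipment node of its own. An arc \textit{feeds} the meter if it ends at that transshipment node. There are two meters for each edge $e$ of $\Gamma$, whose flows form a vector $\mathbf{m}_e$. There is also a meter with flow $d_{v,g}$ for each port $v$ and each value $g$ of the function above.

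Each cell $K\ne J_0$ has a supply node with two kinds of outgoing arcs.
\begin{itemize}
\item \textit{Regular arcs} feed the two meters of each edge on the route of $K$. Their capacities are $B\one+\mathbf{h}_K/\delta_{s(K')+1}$ for the first edge and $B\one$ for the others, where $\one=(1,1)$.
\item For each proper ancestor $J$ of $K$, an uncapacitated \textit{overflow arc for $J$} feeds the meter $d_{\chi(J),\,g(i(J,K))}$.
\end{itemize}
The supply of $K$ is the total capacity of its regular arcs, which is at most $2\ell B+\rho/2$.

Write $D_v:=\sum_g\rho^{-g}d_{v,g}$ if $v$ is a port, and $D_v:=0$ for the other vertices of $\Gamma$. We introduce nonnegative variables $x$, $z$ and $\mathbf{r}_v\in\mathbb{R}^2$ for each vertex $v$, and use Lemma \ref{lemma:system} to impose $x\le U$ together with
\begin{alignat}{2}
\label{eqn:root}
\delta_{s(J_0)}(\mathbf{r}_0+D_0\one)&\le\bigl(\varphi(0)-z,\ \Lambda x+\varphi(\Lambda)-z\bigr)\\
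\label{eqn:edge}
\mathbf{r}_w+D_w\one+\mathbf{m}_e&\le\mathbf{P}_e\mathbf{r}_v+B\one &\qquad&\text{for each edge $e=vw$ of $\Gamma$.}
\end{alignat}
The input is $x$ and the output is $z$. The constant $B$ in (\ref{eqn:edge}) switches off the inequalities whose meters receive no flow.

\begin{proposition}
\label{prop:sound}
Every feasible flow satisfies $z\le f(x)+\frac14\max\{\omega(J):J\text{ is a leaf}\}$.
\end{proposition}

\begin{proof}
Let $K\ne J_0$ be a cell, with its route written as in (\ref{eqn:levels}). Let $t_j$ be the total unused capacity of its two regular arcs for $e_j$. By conservation, $t(K):=\sum_jt_j$ is the total flow on its overflow arcs. We have $\mathbf{m}_{e_1}\ge(B-t_1)\one+\mathbf{h}_K/\delta_{s_1}$, and $\mathbf{m}_{e_j}\ge(B-t_j)\one$ for $j\ge2$. Multiply (\ref{eqn:edge}) for $e_j$ by $\delta_{s_j}$ and sum over $j$. The intermediate variables cancel, and since $\delta_{s_j}\le\delta_{s_1}$ we obtain
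\begin{align}
\label{eqn:step}
\delta_{s(K)}\mathbf{r}_{\chi(K)}\le\Theta_K\,\delta_{s(K')}\mathbf{r}_{\chi(K')}-\mathbf{h}_K+\bigl(\delta_{s(K')+1}\,t(K)-\delta_{s(K)}D_{\chi(K)}\bigr)\one.
\end{align}

Let $J_0,\dots,J_k$ be the cells from the root to a leaf, and let $F(\lambda):=\lambda x+\varphi(\lambda)-z$. Starting from (\ref{eqn:root}), apply (\ref{eqn:step}) repeatedly. Using (\ref{eqn:recursion}) and the fact that each $\Theta_K$ is nonnegative with row sums $1$, we get
\[
\mathbf{0}\le\delta_{s(J_k)}\mathbf{r}_{\chi(J_k)}\le F[J_k]+\Bigl(\sum_{j=1}^k\delta_{s(J_{j-1})+1}\,t(J_j)-\sum_{h=0}^k\delta_{s(J_h)}D_{\chi(J_h)}\Bigr)\one.
\]
A unit of flow on the overflow arc of $J_j$ for $J_h$ contributes $\delta_{s(J_{j-1})+1}$ to the first sum. It contributes $\delta_{s(J_h)}\rho^{-g(i(J_h,J_j))}$ to term $h$ of the second sum, which is at least as much because $g(i)\le i$. Hence the bracket is nonpositive and $F[J_k]\ge\mathbf{0}$. It follows that $F\ge-\omega(J)/4$ on every leaf $J$. The leaves cover $J_0$, and $\min_{J_0}F=f(x)-z$.
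\end{proof}

\begin{proposition}
\label{prop:complete}
Every $(x,z)\in H(f)$ is attained by a feasible flow.
\end{proposition}

\begin{proof}
Decreasing $z$ only relaxes (\ref{eqn:root}), so we may assume that $z=f(x)$. We first choose the flow. Each active cell saturates its regular arcs. Each inactive cell $K\ne J_0$ has a proper ancestor that is not near, and the one closest to the root, say $J$, is active. Then $K$ sends its whole supply along its overflow arc for $J$.

By Lemma \ref{lemma:routes}, active cells have distinct ports and their routes share no edge. Thus $\mathbf{m}_e=\mathbf{0}$ unless $e$ lies on the route of an active cell, in which case $\mathbf{m}_e$ equals the capacities of that cell's regular arcs for $e$. Likewise $D_v=0$ unless $v$ is the port of an active cell that is not near. In that case Lemma \ref{lemma:count} and (\ref{eqn:R}) give
\begin{align}
\label{eqn:overflow}
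D_v\le\Bigl(2\ell B+\frac{\rho}{2}\Bigr)\sum_{i=1}^T3R^{\,i-2g(i)}\le\Bigl(6\ell A+\frac{R^2}{2}\Bigr)\frac{9}{R}\le A,
\end{align}
where we used $\sum_iR^{\,i-2g(i)}\le R^{-1}+\sum_{i\ge2}R^{-i/2}\le3/R$.

Next we choose the variables. Let $\mathbf{r}_0:=S_{J_0,s(J_0)}[J_0]/\delta_{s(J_0)}$. On the route of an active cell $K$ let $\mathbf{r}_{v_j}:=S_{K,s_j}[K]/\delta_{s_j}$ for $j=1,\dots,a$, except that $\mathbf{r}_{v_a}:=\mathbf{0}$ if $K$ is not near. Set all other $\mathbf{r}_v$ to zero. No vertex is assigned twice, by Lemma \ref{lemma:routes}. If $K$ is not near then $S_{K,s(K)}$ is the constant $A\delta_{s(K)}$. So by (\ref{eqn:overflow}), every active cell $K$ satisfies
\begin{align}
\label{eqn:head}
\mathbf{r}_{v_j}+D_{v_j}\one\le S_{K,s_j}[K]/\delta_{s_j}\qquad\text{for } j=1,\dots,a.
\end{align}

By Lemma \ref{lemma:clip} all variables are nonnegative, (\ref{eqn:root}) holds, and $\mathbf{r}_w+D_w\one\le B\one$ at every vertex. The last fact gives (\ref{eqn:edge}) for each edge that is on no active route.

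It remains to check the route of an active cell $K$. Its predecessor is near, so $S_{K',s(K')}-\varphi$ is affine and $\delta_{s(K')}\mathbf{r}_{v_0}=S_{K',s(K')}[K']$. Lemma \ref{lemma:clip} and (\ref{eqn:recursion}) give
\[
S_{K,s_1}[K]\le S_{K',s(K')}[K]=\delta_{s_1}\rho\,\Theta_K\mathbf{r}_{v_0}-\mathbf{h}_K.
\]
Together with (\ref{eqn:head}), this is (\ref{eqn:edge}) for $e_1$. For $j\ge2$, repeated use of Lemma \ref{lemma:clip} with both intervals equal to $K$ gives
\[
S_{K,s_j}[K]\le S_{K,s_{j-1}}[K]=\delta_{s_j}\mathbf{P}_{e_j}\mathbf{r}_{v_{j-1}}.
\]
Together with (\ref{eqn:head}), this is (\ref{eqn:edge}) for $e_j$.
\end{proof}

Combining the two propositions gives the main result.

\begin{theorem}
\label{thm:main}
Let $f$ be a curve on $[0,U]$ with slopes at most $\Lambda$, and let $L\ge2$ be an integer. Then $f$ is modeled within $2^{-L}\Lambda U$ by an instance with $O(L\log^8L)$ interdependencies and $O(2^{L/2}L^2)$ arcs. The implied constants are absolute.
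\end{theorem}

\begin{proof}
Every leaf has $\omega\le\delta_T\le2^{-L}\Lambda U$, so Propositions \ref{prop:sound} and \ref{prop:complete} give the error bound. Each inequality has $O(1)$ nonzero coefficients, apart from the $O(q)$ inequalities containing $D_v$ for a port $v$, which have $O(\log L)$. Lemma \ref{lemma:system} therefore uses $O(L\log^8L)$ interdependencies. By Lemma \ref{lemma:count} there are $O(R^T)=O(R\,2^{L/2})$ cells, each with at most $2\ell+T=O(L)$ arcs.
\end{proof}

\section{Exact Models}
\label{sec:exact}

In this section we remove the error for curves with integer data. The construction above is already exact when the slopes are integers and $L$ is large enough.

\begin{observation}
\label{obs:exact}
Suppose that $\Lambda\ge1$ is a power of $2$, that $f$ is piecewise linear with slopes in $\{0,\dots,\Lambda\}$, and that each piece has horizontal length at least $\eta$. If $2^L\ge\Lambda U/\eta$, then the instance of Theorem \ref{thm:main} models $f$ exactly.
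\end{observation}

To see this, note that $\varphi'$ changes only at the slopes of $f$, where it jumps by the length of the corresponding piece. A dyadic interval with an integer in its interior has length at least $2$, so every dyadic interval has $\omega=0$ or $\omega\ge2\eta>\delta_T$. All leaves therefore have $\omega=0$, and Proposition \ref{prop:sound} applies.

Rational slopes can be reduced to integer slopes by parametrizing the graph of $f$ suitably.

\begin{theorem}
\label{thm:lattice}
Let $N\ge4$. A piecewise linear curve whose corners lie in $\{0,\dots,N\}^2$ is modeled exactly by an instance with $O(\log N\,(\log\log N)^8)$ interdependencies and $N^{O(1)}$ arcs.
\end{theorem}

\begin{proof}
Let the $j$th maximal linear piece from the left have rise $a_j\ge0$ and run $c_j\ge1$. The fractions $\theta_j:=c_j/(a_j+c_j)$ are strictly increasing with denominators at most $2N$, so consecutive ones differ by at least $1/(4N^2)$. Put $Q:=4N^3$ and $\mu_j:=\lceil Q/(a_j+c_j)\rceil$. Then
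\[
Q\theta_j\le\mu_jc_j<Q\theta_j+N,\qquad Q(1-\theta_j)\le\mu_ja_j<Q(1-\theta_j)+N.
\]
Thus the integers $\mu_jc_j$ increase, the integers $\mu_ja_j$ decrease, and all are less than $5N^3$.

Let $X$ and $Z$ be the piecewise linear functions with $X(0)=0$ and $Z(0)=f(0)$ whose $j$th pieces have horizontal length $1/\mu_j$ and slopes $\mu_jc_j$ and $\mu_ja_j$, respectively. Then $t\mapsto(X(t),Z(t))$ traces the graph of $f$. Choose a power of two $\Lambda\in[5N^3,10N^3]$ and put $Y(t):=\Lambda t-X(t)$. Both $Y$ and $Z$ are curves with slopes in $\{0,\dots,\Lambda\}$. Their common domain has length at most $N$, and their pieces have length at least $1/Q$. By Observation \ref{obs:exact} each is modeled exactly with $L=O(\log N)$.

Take these two instances, with outputs $y$ and $z$. Use Lemma \ref{lemma:system} to make their inputs equal to a common value $t$, and to add a variable $x$ with $x\le U$ and $\Lambda t\le x+y$. A suitable $y\in[0,Y(t)]$ exists exactly when $X(t)\le x$. Since $Z(t)=f(X(t))$ and $f$ is nondecreasing, the attainable pairs $(x,z)$ form $H(f)$.
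\end{proof}

For small integer slopes there is also a simple construction that does not depend on the lengths of the pieces.

\begin{proposition}
\label{prop:sqrt}
A piecewise linear curve with slopes in $\{0,\dots,k\}$ is modeled exactly by an instance with at most $2\sqrt{k}+1$ interdependencies.
\end{proposition}

\begin{proof}
Let $r:=\lfloor\sqrt{k}\rfloor+1$. For $0\le i,j<r$, create uncapacitated arcs $sv_i$ and $w_jt$, and an arc $v_iw_j$ whose capacity is the horizontal length of the piece of slope $ri+j$, or zero if there is none. All supplies are zero, and the input is a return arc $ts$ with flow $x$. The expression
\[
f(0)+\sum_iri\,x_{sv_i}+\sum_jj\,x_{w_jt}=f(0)+\sum_{i,j}(ri+j)\,x_{v_iw_j}
\]
is maximized by filling the steepest pieces first, and its maximum is $f(x)$. Bounding $z$ by the lefthand side takes $2r-1$ interdependencies by Lemma \ref{lemma:system}.
\end{proof}

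\section{Problem Structure and Lower Bounds}
\label{sec:lower}

In this section we prove the lower bounds in Table \ref{table:results}. The network may be arbitrarily large, so our first step is to eliminate it.

\subsection{Eliminating the Network}

Consider a feasible instance with $p$ interdependencies. Let $E_0$ consist of the interdependent arcs, the input and the output, and let $d:=|E_0|\le2p+2$. Part (a) below is the standard description of a network by cuts between its terminals, as in Hagerup et al.~1998 \cite{hknr}. Part (b) uses the argument by which Devanur et al.~2013 \cite{ddsss} approximate submodular functions by directed cut functions.

\begin{lemma}
\label{lemma:structure}
The restrictions $\mathbf{y}\in\mathbb{R}^{E_0}$ of feasible flows are the solutions of a system $\Sigma$ of linear inequalities with the following properties.
\begin{itemize}
\item[(a)] There are at most $4^d+3d$ inequalities, and every coefficient of a variable is $0$, $\pm1$ or some $-\alpha_{ij}^{kl}$.
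\item[(b)] For each solution $\mathbf{y}$ there are at most $7d^2$ numbers $w$ such that every positive slack of $\Sigma$ at $\mathbf{y}$ lies in one of the intervals $[w,d^2w]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W$ be the set of endpoints of $E_0$, so that $|W|\le2d$. For $Y\subseteq V$ let $\mathrm{out}(Y)$ and $\mathrm{in}(Y)$ be the sets of arcs leaving and entering $Y$, and define
\[
\sigma(Y):=\sum_{ij\in\mathrm{out}(Y)\setminus E_0}u_{ij}+\sum_{ij\in\mathrm{out}(Y)\cap E_0}y_{ij}-\sum_{ij\in\mathrm{in}(Y)\cap E_0}y_{ij}-\sum_{i\in Y}b_i.
\]
By Gale's theorem \cite{gale}, $\mathbf{y}$ extends to a flow satisfying conservation and the bounds outside $E_0$ if and only if $\sigma\ge0$. For $X\subseteq W$ let $\tau(X):=\min\{\sigma(Y):Y\cap W=X\}$. This is either $+\infty$ or an affine function of $\mathbf{y}$ with coefficients in $\{0,\pm1\}$. Let $\Sigma$ consist of the inequalities $\tau(X)\ge0$ with $\tau(X)$ finite, the bounds on the arcs of $E_0$, and the interdependencies. This proves (a).

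Now fix a solution $\mathbf{y}$. The function $\sigma$ is submodular, and hence so is $\tau$. Since $\tau\ge0$, both $\tau(X\cup X')$ and $\tau(X\cap X')$ are at most $\tau(X)+\tau(X')$. Also $\tau(\emptyset)=\tau(W)=0$, because $\sigma(\emptyset)=\sigma(V)=0$. For distinct $i,j\in W$ let $X_{ij}$ minimize $\tau$ among the sets containing $i$ but not $j$, and put $w_{ij}:=\tau(X_{ij})$. Any nonempty proper subset $X$ of $W$ equals $\bigcup_{i\in X}\bigcap_{j\notin X}X_{ij}$. Therefore
\[
\max_{i\in X,\,j\notin X}w_{ij}\le\tau(X)\le\sum_{i\in X,\,j\notin X}w_{ij}\le d^2\max_{i\in X,\,j\notin X}w_{ij}.
\]
For (b), take the at most $4d^2$ finite values $w_{ij}$ and the slacks of the at most $3d$ other inequalities.
\end{proof}

\subsection{Lower Bounds}

We begin with curves for which the series construction cannot be improved. The transcendence argument is like the one used for generic polygons in \cite{frt}.

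\begin{proposition}
\label{prop:generic}
If the $k$ slopes of a piecewise linear curve are algebraically independent over $\mathbb{Q}$, then every instance that models it exactly has at least $k$ interdependencies.
\end{proposition}

\begin{proof}
Apply Fourier--Motzkin elimination to $\Sigma$. This describes $H(f)$ by inequalities in which the coefficients of $x$ and $z$ lie in the field generated by the $p$ numbers $\alpha_{ij}^{kl}$. Every piece of $f$ is defined by one of these inequalities, so all $k$ slopes lie in a field of transcendence degree at most $p$.
\end{proof}

Next we show that Theorems \ref{thm:main} and \ref{thm:lattice} are optimal up to their $\log\log$ factors. As in \cite{frt}, we count subsets of a parabola. We use the following form of Warren's theorem \cite{warren,pr}: if $M\ge v$, then $M$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8\mathrm{e}dM/v)^v$ sign patterns in $\{-,0,+\}^M$.

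\begin{theorem}
\label{thm:log}
For all large $k$ there is a piecewise linear curve on $[0,k]$, with slopes at most $2k$ and corners in $\{0,\dots,k^2\}^2$, such that every instance that models it within $1/2$ has $\Omega(\log k)$ interdependencies.
\end{theorem}

\begin{proof}
Consider the points $(i,\,i(2k-i))$ for $0\le i\le k$. Each subset of the $k-1$ inner points, together with the two outer points, is the corner set of a curve of the stated kind. An omitted point lies at least $1$ above this curve. Hence an instance that models the curve within $1/2$ attains exactly the chosen inner points.

Suppose that $p$ interdependencies suffice for all $2^{k-1}$ curves. Put $d:=2p+2$ and $r:=4^d+3d$. Pad each system $\Sigma$ with zeros so that it has $r$ inequalities in $d$ variables, the first two being $x$ and $z$. It is then specified by $v=r(d+1)$ real numbers.

Substitute one of the inner points for $(x,z)$. By the Farkas lemma, Carath\'eodory's theorem and Cramer's rule, the solvability of the remaining system is determined by the signs of the minors of its augmented matrix. There are at most $(2r)^d$ minors, each a polynomial of degree at most $d$ in the $v$ numbers. The chosen subset is thus determined by the signs of $M=k(2r)^d\ge v$ polynomials, listed with repetition if necessary. Warren's theorem gives
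\[
k-1\le v\log(8\mathrm{e}dM)=2^{O(d)}\log k,
\]
and so $d=\Omega(\log k)$.
\end{proof}

The proof is unaffected by rescaling the axes. Dividing $x$ by $k$ and $z$ by $2k^2$ gives the lower bound in the first row of Table \ref{table:results}, with $\epsilon=1/(4k^2)$.

Finally we show that Proposition \ref{prop:sqrt} is tight up to a constant factor, so that the dependence on the lengths of the pieces in Observation \ref{obs:exact} cannot be dropped. Counting parameters does not suffice here, because $\Sigma$ has exponentially many. We use instead the fact that at any one point its slacks have only $O(p^2)$ orders of magnitude.

\begin{theorem}
\label{thm:sqrt}
For every $k\ge1$ there is a piecewise linear curve with integer corners and slopes $0,\dots,k$ such that every instance that models it exactly has more than $\sqrt{k}/6-1$ interdependencies.
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_{k-1}$ be indeterminates. Let $\mathcal{R}$ be the finite set of rational functions $\xi_i\det\mathbf{M}/\det\mathbf{M}'$, where $\mathbf{M}$ and $\mathbf{M}'$ are square matrices of order at most $k$ with entries in $\{0,\pm1,\dots,\pm k,\pm\xi_1,\dots,\pm\xi_{k-1}\}$ and $\det\mathbf{M}'\ne0$. Any $k$ members of $\mathcal{R}$ are algebraically dependent over $\mathbb{Q}$. Multiplying together one relation for each $k$-tuple gives a nonzero polynomial $\Psi$ in $k$ variables that vanishes on all of $\mathcal{R}^k$.

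Fix an integer $D\ge2$ greater than the degree of $\Psi$. For an integer $t\ge2$ put $\beta_k:=0$ and $\beta_j:=t^{D^{k-j}}$ for $0\le j<k$. Distinct monomials of $\Psi$ evaluate to distinct powers of $t$ at $(\beta_0,\dots,\beta_{k-1})$. Replacing each $\beta_j$ by a number in $[\beta_j/k^3,\beta_j]$ changes each monomial by a factor of at most $k^{3D}$. We can therefore fix $t$ so large that one term dominates, and
\begin{align}
\label{eqn:nonzero}
\Psi\ne0\qquad\text{throughout}\qquad\prod_{j=0}^{k-1}[\beta_j/k^3,\beta_j].
\end{align}
Let $f(x):=\min_{0\le j\le k}(jx+\beta_j)$ on $[0,2\beta_0]$. Since $\beta_{j-1}\ge4\beta_j$, the integers $\beta_{j-1}-\beta_j$ decrease strictly with $j$, and each of the $k+1$ lines contributes a piece of $f$.

Suppose that $f$ is modeled exactly with $p\le\sqrt{k}/6-1$ interdependencies. Then
\[
p+7d^2<29(p+1)^2<k.
\]
Let $\mathbf{y}$ be a solution of $\Sigma$ with $x=z=0$. The coefficients $\alpha_{ij}^{kl}$ and the numbers $w$ of Lemma \ref{lemma:structure}(b) can all be listed among the coordinates of a single point $\boldsymbol{\xi}^*\in\mathbb{R}^{k-1}$.

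For each $j<k$, the maximum of $z-jx$ over $\Sigma$ is $\beta_j$. Take an optimal dual solution supported on linearly independent rows. It has at most $d$ nonzero multipliers, each a ratio of determinants by Cramer's rule. Since $z-jx=0$ at $\mathbf{y}$, the number $\beta_j$ is the sum of these multipliers times the corresponding slacks at $\mathbf{y}$. The largest term lies in $[\beta_j/d,\beta_j]$. Replacing its slack by the matching number $w$ gives a number $\zeta_j\in[\beta_j/d^3,\beta_j]$.

By Lemma \ref{lemma:structure}(a), $\zeta_j$ is the value at $\boldsymbol{\xi}^*$ of a member of $\mathcal{R}$ whose denominator does not vanish there. Hence $\Psi(\zeta_0,\dots,\zeta_{k-1})=0$. Since $d\le k$, this contradicts (\ref{eqn:nonzero}).
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For curves given to bounded precision, the worst-case number of interdependencies is nearly linear in the number of bits of precision, however many pieces the curve has. In particular, for a curve on $[0,1]$ with slopes at most $1$ and tolerance $\epsilon$, the per-iteration bound $O(m+n+p^3)$ of \cite{kr} is $O(\epsilon^{-3/2})$ for the series construction and $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ for the instance of Theorem \ref{thm:main}. This comparison is asymptotic. Our constants are large, and at practical sizes the construction of Proposition \ref{prop:sqrt} is more likely to be useful.

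Two questions remain. We have not tried to reduce the factor $(\log\log1/\epsilon)^8$ between our upper and lower bounds, and we do not know whether it can be removed entirely. It would also be natural to let a child depend on several parents through a concave function of several variables. Estimate (\ref{eqn:overflow}) relies on the number of cells growing much more slowly than their supplies shrink, which already fails for two variables, so this case appears to need a different construction.

\small
\begin{thebibliography}{99}

\bibitem{bn} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \textit{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{cantor} D.~G.~Cantor. On non-blocking switching networks. \textit{Networks}, 1(4):367--377, 1971.

\bibitem{carstensen} P.~J.~Carstensen. Complexity of some parametric integer and network programming problems. \textit{Mathematical Programming}, 26:64--75, 1983.

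\bibitem{ddsss} N.~R.~Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma, and M.~Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

\bibitem{dkz} M.~Ding, R.~Kyng, and P.~Zhang. Two-commodity flow is as hard as linear programming. In \textit{Proceedings of ICALP}, 2022.

\bibitem{frt} S.~Fiorini, T.~Rothvo\ss, and H.~R.~Tiwary. Extended formulations for polygons. \textit{Discrete \& Computational Geometry}, 48:658--668, 2012.

\bibitem{gale} D.~Gale. A theorem on flows in networks. \textit{Pacific Journal of Mathematics}, 7:1073--1082, 1957.

\bibitem{hknr} T.~Hagerup, J.~Katajainen, N.~Nishimura, and P.~Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. \textit{Journal of Computer and System Sciences}, 57(3):366--375, 1998.

\bibitem{itai} A.~Itai. Two-commodity flow. \textit{Journal of the ACM}, 25(4):596--611, 1978.

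\bibitem{kr} H.~Kaul and A.~Rumpf. A linear input dependence model for interdependent networks. arXiv:2102.05248, 2021.

\bibitem{ksz} M.~Kwan, L.~Sauermann, and Y.~Zhao. Extension complexity of low-dimensional polytopes. \textit{Transactions of the American Mathematical Society}, 375:4209--4250, 2022.

\bibitem{lee} E.~E.~Lee, J.~E.~Mitchell, and W.~A.~Wallace. Restoration of services in interdependent infrastructure systems: A network flows approach. \textit{IEEE Transactions on Systems, Man, and Cybernetics, Part C}, 37(6):1303--1317, 2007.

\bibitem{pr} R.~Pollack and M.-F.~Roy. On the number of cells defined by a set of polynomials. \textit{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 316:573--577, 1993.

\bibitem{rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \textit{Computing}, 48:337--361, 1992.

\bibitem{shitov} Y.~Shitov. Sublinear extensions of polygons. arXiv:1412.0728.

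\bibitem{vn} J.~P.~Vielma and G.~L.~Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. \textit{Mathematical Programming}, 128:49--72, 2011.

\bibitem{warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \textit{Transactions of the American Mathematical Society}, 133:167--178, 1968.

\end{thebibliography}

\end{document}
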